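# On the sample complexity of detecting non-trivial accuracy under fairness constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal opportunity (EO) can cost all of a classifier's accuracy. Pinzón, Palamidessi, Piantanida and Valencia showed that for some probabilistic data sources, no classifier satisfying EO beats a constant, and they later characterized these sources. Their criteria refer to the true distribution, whereas a practitioner has only a sample.

We determine, up to absolute constants, how many samples it takes to recognize this situation. Suppose the features take $N$ values and the positive part of each group has probability at least $\gamma$. To decide whether the best EO classifier beats the best constant by at most $\alpha$ or by at least $\beta$, the necessary and sufficient sample size is
$$\frac{N}{\gamma\ln N}\left(\frac1\beta+\frac1{\beta^2\min\{\ln(\beta/\alpha),\ln N\}^2}\right),$$
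for all $0\le\alpha<\beta$ below an absolute constant. The same number suffices to audit the Pareto-optimality of any given classifier. Without the factor $1/\gamma$, it is also the sample complexity of black-box testing of differential privacy at a fixed privacy level, which closes a gap left by Gilbert and McMillan.

## I. Introduction

An institution that is asked to adopt equal opportunity [3] may answer that no fair classifier is useful for its task. It may also answer that its current classifier cannot be made more accurate without becoming less fair. By [1], even the first answer can be true. Both are claims about all classifiers on an unknown distribution, so an auditor needs to know how much data it takes to check them.

The authors of [1] propose checking whether the source of an application is pathological for EO, and they leave the effect of statistical sampling for future work. Their characterization in [2] settles the question when the distribution is known. This paper settles it when the distribution is sampled.

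The natural approach is to estimate the best fair accuracy, or to train a fair classifier and evaluate it. We show that both can be wasteful. A useful fair classifier can be shown to exist with far fewer samples than it takes to measure its accuracy or to produce it.

The paper contributes four results.

1. We find the sample complexity of testing whether EO and non-trivial accuracy are compatible. It is tight simultaneously in the domain size, the group size and both thresholds (Theorem 1).
2. We give a test of Pareto-optimality for an arbitrary predictor with the same sample size.
3. We separate detection from estimation and learning by a factor of up to $\ln^2N$ (Corollary 1). Between these tasks, the cost depends on the tolerance only through $\ln(\beta/\alpha)$.
4. We find the sample complexity of testing pure and approximate differential privacy (Theorem 2).

## II. Related works

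Trivial accuracy as a benchmark for EO comes from Cummings et al. [4], who also imposed differential privacy. The works [1, 2] remove privacy and treat a known distribution. The Lagrangian description of optimal fair classifiers in our Lemma 1 is standard [5, 6]. Asymptotic tests for the fairness-accuracy frontier appear in [7, 8], and [9] estimates the frontier from soft labels. In contrast, we seek the minimax sample size with ordinary labels and no model assumptions.

Our problem reduces to testing the size of $\sum_x(S(x)-S'(x))_+$ for two sampled vectors. Estimating such quantities to additive error $\delta$ takes order $N/(\delta^2\ln N)$ samples. See Valiant and Valiant [10] and Jiao, Han and Weissman [11] for total variation, and Liu and Oh [12] for the privacy divergence, with sample sizes polynomial in $N$. This corresponds to the range $\alpha\ge\beta/2$ of our formula.

Less was known about testing. For privacy, Gilbert and McMillan [13] obtained a lower bound $\max\{N^{1-o(1)},(\beta-\alpha)^{-2}\}$ and an upper bound $O(N/(\beta-\alpha)^2)$. Aliakbarpour et al. [14] proved that testing whether all probabilities exceed a threshold takes $\Omega(N/\ln N)$ samples. This is essentially our lower bound for $\alpha=0$ and constant $\beta$. Juditsky and Nemirovski [15] showed that testing positivity of a signal in Gaussian noise is as hard as estimating it, up to logarithmic factors.

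Canonne et al. [16] studied tolerance for the two-sided $\ell_1$ distance, where its price is polynomial in $N$. In our one-sided problem the price is logarithmic, and we determine it up to constants.

We borrow several techniques. Unbiased estimation of polynomials, and its dual, moment matching, are surveyed in [18]. Our sample splitting follows [11, 12]. Ferreira Pinto and Harms [17] used Chebyshev polynomials outside their interval of approximation to test support size more cheaply than by learning the histogram. The new ingredients here are a one-sided approximation that trades multiplicative for additive error (Lemma 3) and a pair of priors showing that this trade is optimal (Lemma 6).

## III. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. "$N$ large" means that $N$ exceeds an absolute constant. No constant has been optimized. We write $z_+=\max\{z,0\}$ and $L=\ln N$.

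### Data source

A source is a law $\mu$ of $(X,A,Y)$ on $[N]\times\{0,1\}^2$. Here $A$ is the protected feature and $Y$ is the label. We assume $\mathbb P(Y=1,A=a)\ge\gamma$ for both $a$, and write $P_a$ for the law of $X$ given $Y=1,A=a$.

### Classifiers and predictors

A predictor is a function $h:[N]\times\{0,1\}\to[0,1]$. Its classifier outputs $\hat Y=1$ with probability $h(X,A)$. The two constant classifiers are $\hat0$ and $\hat1$.

### Evaluation metrics

| Symbol | Definition | Name |
|---|---|---|
| $\mathrm{acc}(h)$ | $\mathbb P(\hat Y=Y)$ | accuracy |
| $D(h)$ | $\sum_{x,a}(2a-1)P_a(x)h(x,a)$ | opportunity-difference |
| $\tau$ | $\max\{\mathrm{acc}(\hat0),\mathrm{acc}(\hat1)\}$ | trivial accuracy |
| $\mathrm{adv}$ | $\max\{\mathrm{acc}(h):D(h)=0\}-\tau$ | fair advantage |
| $H(S,S')$ | $\sum_x(S(x)-S'(x))_+$ | excess of $S$ over $S'$ |

The distance of $h$ from the Pareto frontier, measured in accuracy, is
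$$\mathrm{gap}(h)=\max\{\mathrm{acc}(h')-\mathrm{acc}(h):|D(h')|\le|D(h)|\}.$$
Thus $\mathrm{adv}=\min\{\mathrm{gap}(\hat0),\mathrm{gap}(\hat1)\}$. The impossibility of [1] is the case $\mathrm{adv}=0$.

### Tests

An $(\alpha,\beta)$-test for a quantity receives independent samples. With probability at least $2/3$, it must answer "small" when the quantity is at most $\alpha$ and "large" when it is at least $\beta$. Let $n^*$ be the least sample size of such a test for $\mathrm{adv}$ that is valid for all sources as above. With $\ln(\beta/0)=\infty$, put
$$\Lambda=\min\{\ln(\beta/\alpha),L\},\qquad R=\frac NL\left(\frac1\beta+\frac1{\beta^2\Lambda^2}\right).$$

A draw from a sub-probability vector $S$ returns $x$ with probability $S(x)$, and a blank otherwise.

## IV. The distance to the Pareto frontier

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for all $N\ge2$, $0<\gamma\le1/3$ and $0\le\alpha<\beta\le c_0$,
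$$cR/\gamma\le n^*\le CR/\gamma .$$
The upper bound also holds for testing $\mathrm{gap}(h)$, for any given $h$. The lower bound also holds for testing $\mathrm{gap}(\hat1)$.

The two ends of the range are
$$n^*\asymp\frac N\gamma\left(\frac1{\beta L}+\frac1{\beta^2L^3}\right)\quad(\alpha=0),\qquad n^*\asymp\frac N{\gamma(\beta-\alpha)^2L}\quad(\alpha\ge\beta/2).$$

Section V proves the lower bound and Section VI the upper bound. Lemmas 2–6 are proved in the supplementary material. We first express the gap as a minimum of sums of positive parts. Let $\nu=\frac13(\mu,P_0,P_1)$, a probability vector with $6N$ entries.

**Lemma 1.** For each $h$ there are $(4N+1)\times6N$ matrices $M_\lambda$, affine in $\lambda$ and independent of the source, such that
$$\mathrm{gap}(h)=\min_{|\lambda|\le1}\Phi(\lambda),\qquad\Phi(\lambda)=\sum_i\big((M_\lambda\nu)_i\big)_+ .$$
For $|\lambda|\le1$, each column of $M_\lambda$ has $\ell_1$ norm at most $9$. Moreover, every predictor $h'$ satisfies $\mathrm{acc}(h')-|D(h')|\le\tau+\mathrm{adv}$.

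*Proof.* Let $g_\lambda(x,a)=\mu(x,a,1)-\mu(x,a,0)-\lambda(2a-1)P_a(x)$. Then
$$\mathrm{acc}(h')-\lambda D(h')=\mathbb P(Y=0)+\sum h'g_\lambda .$$
By linear programming duality, $\mathrm{gap}(h)$ is the minimum over $\lambda\in\mathbb R$ of
$$\Phi(\lambda)=\sum(g_\lambda)_++|\lambda D(h)|-\sum hg_0 .\tag{1}$$
For $\lambda\ge1$ we have $g_\lambda(x,1)\le0$, while $g_\lambda(x,0)$ is non-decreasing in $\lambda$. Hence $\Phi$ is non-decreasing on $[1,\infty)$. Symmetrically, it is non-increasing on $(-\infty,-1]$.

Substituting $\sum hg_0=\sum hg_\lambda+\lambda D(h)$ gives
$$\Phi(\lambda)=\sum\big((1-h)g_\lambda\big)_++\sum(-hg_\lambda)_++(-2\lambda D(h))_+ .$$
The $4N+1$ arguments are linear in $\nu$ and define $M_\lambda$. Columns belonging to $\mu$ have norm $3$, and the others have norm at most $9|\lambda|$.

For the last claim, let $h$ be the best constant and $\lambda\in[-1,1]$ its minimizer. Then (1) gives $\mathrm{acc}(h')-\lambda D(h')-\tau\le\Phi(\lambda)=\mathrm{adv}$. ∎

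## V. Impossibility result

The difficulty is already present when a single distribution is unknown.

**Proposition 1.** Fix $\theta\in(0,1/2]$. For $N\ge2$ and $0\le\alpha<\beta\le c_\theta$, there is a distribution $B$ on $[N]$ with the following property. Any procedure that knows $B$, and distinguishes $H(\theta B,P)\le\alpha$ from $H(\theta B,P)\ge\beta$ with success probability $0.6$, needs at least $c_\theta R$ draws from $P$.

*Proof.* **Part 1. Bounded $N$.** Here $R\le C/(\beta-\alpha)^2$. Use two points, with $B=(\frac12,\frac12)$ and $P=(\frac\theta2-t,1-\frac\theta2+t)$, so that $H(\theta B,P)=t$. Distinguishing the coins $t=\alpha$ and $t=\beta$ takes $c_\theta/(\beta-\alpha)^2$ draws.

From now on $N$ is large. We build the example on $N+2$ points, which changes $R$ by only a constant factor.

**Part 2. Two random distributions.** Let $K=\lceil2L\rceil$. Take $Z,Z'$ and $\Delta$ from either case of Lemma 6, with $\eta$ small enough that $\mathbb EZ\in[3/4,5/4]$. Draw $Z_1,\dots,Z_N$ independently, as copies of $Z$ under the null and of $Z'$ under the alternative. Put
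$$\bar Z=\frac1N\sum_xZ_x,\qquad P(x)=\frac{Z_x}{N\bar Z},\qquad b=\frac{1-\eta/8}{N\,\mathbb EZ}.$$
(If $\bar Z=0$, choose $P$ arbitrarily.)

By Chebyshev's inequality, $|\bar Z/\mathbb EZ-1|\le\eta/8$ except with probability $CK^4/N$. On this event, $\bar Z\in[1/2,2]$ and $Nb\bar Z\in[1-\eta/4,1]$. Consider
$$F:=\sum_x(b-P(x))_+=\frac1{N\bar Z}\sum_x(Nb\bar Z-Z_x)_+ .$$

Under the alternative, with probability $1-o(1)$, at least $N/1000$ of the $Z_x$ are at most $1-\eta/2$. Then $F\ge\eta/8000$.

Under the null, Markov's inequality gives, with probability $0.99-o(1)$,
$$F\le200\,\mathbb E(1-Z)_+\le\kappa\,\eta/8000 .$$
Here $\kappa=0$ in case (i). In case (ii), $\kappa=C_1e^{-c_1\ell}$ for absolute constants $C_1\ge1$ and $c_1>0$.

**Part 3. Indistinguishability.** Suppose $m\ge1$ draws from $P$ distinguish these two ranges of $F$ with success probability $0.6$. Observe independent counts $\mathrm{Poi}(20mZ_x/N)$. Given $(Z_x)$ and their total, they are the histogram of independent draws from $P$. When $\bar Z\ge1/2$, the total is at least $m$ with probability $0.99$, by Lemma 4(a). So the laws of the counts under the two hypotheses are at total variation distance at least $0.1$.

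The square roots of the Poisson means lie in an interval of length $2\Delta\sqrt{20m/N}$. If $80\Delta^2m/N\le K/44$, then Lemma 4(c) bounds the distance by $N2^{-K}=o(1)$. Therefore $m\ge cNK/\Delta^2$, that is,
$$m\ge c\max\left\{\frac N{\eta L},\frac N{\eta^2L^3}\right\}\ \text{ in case (i)},\qquad m\ge\frac{cN}{\eta^2\ell^2L}\ \text{ in case (ii)}.\tag{2}$$

**Part 4. Choice of parameters.** Add two points $*$ and $**$, and fix an offset $o\in[0,\theta/2]$. Let $\tilde P$ equal $\frac\theta4P$ on $[N]$ and put its remaining mass on $*$. Let $\theta B$ equal $\frac\theta4b$ at each point of $[N]$ and $o$ at $**$, and put the rest of its total mass $\theta$ on $*$. This is possible because $Nb\le2$.

Since $\tilde P(*)\ge\theta$, we have $H(\theta B,\tilde P)=o+\frac\theta4F$. A draw from $\tilde P$ costs at most one draw from $P$. Hence, with $\Gamma=\theta\eta/32000$, the bounds (2) apply to distinguishing $H\le o+\kappa\Gamma$ from $H\ge o+\Gamma$.

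Case (i) with $o=0$ and $\Gamma=\beta$ gives the first term of $R$. It also gives the bound $c_\theta N/(\beta^2L^3)$. For the second term of $R$ there are two situations.

- Suppose $\alpha\ge\beta/2$. Use case (ii) with a constant $\ell$ for which $\kappa\le1/2$, and take $\Gamma=2(\beta-\alpha)$ and $o=2\alpha-\beta$. The condition $\eta\ell^2\le1$ holds because $\beta\le c_\theta$. Since $\beta-\alpha\le\beta\Lambda$, (2) gives the second term.
- Suppose $\alpha<\beta/2$. Take $o=0$ and $\Gamma=\beta$. Let $\ell\ge2$ be least with $C_1e^{-c_1\ell}\le\alpha/\beta$, so that $\ell\asymp\ln(\beta/\alpha)$, with $\ell=\infty$ if $\alpha=0$. If $\ell>K$, then $\Lambda\ge cL$ and case (i) suffices. Otherwise $\ell\le C\Lambda$. In that case, if $\eta\ell^2>1$, the second term of $R$ is at most $C_\theta$ times the first. If $\eta\ell^2\le1$, case (ii) gives the second term.

Choose the construction that gives the larger bound. ∎

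*Proof of the lower bound in Theorem 1.* Take $B$ from Proposition 1, with $\theta=1/2$ and thresholds $3\alpha/2$ and $3\beta/2$. Given $P$, define a source by
$$\mu(x,0,1)=\gamma P(x),\qquad\mu(x,0,0)=\tfrac13B(x),\qquad\mu(1,1,1)=\tfrac23-\gamma .$$
The best constant is $\hat1$, with accuracy $2/3$.

Suppose a predictor rejects $(x,0)$ with probability $r(x)$. It satisfies EO exactly when it rejects group $1$ with probability $\sum_xr(x)P(x)$. Its accuracy is then $\frac23+\sum_xr(x)\big(\frac13B(x)-\frac23P(x)\big)$. Maximizing over $r$ gives
$$\mathrm{adv}=\mathrm{gap}(\hat1)=\tfrac23H(B/2,P).$$

Simulating $n$ samples of this source takes $\mathrm{Bin}(n,\gamma)$ draws from $P$. This is at most $100\gamma n$ with probability at least $0.99$. Proposition 1 therefore gives $100\gamma n^*\ge cR$. ∎

## VI. Sufficient sample size

An estimator of $z_+$ has to be accurate on both sides of zero. A test with $\alpha\ll\beta$ may overestimate a positive $z$ by a large factor. Lemma 3 turns this freedom into a smaller additive error. It provides polynomials $\Psi_{k,\ell}$ of degree at most $2k\ell$, with values in $[0,6^{\ell-1}]$ on $[-1,1]$, such that
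$$z_+-\frac{24W}{k\ell^2}\le z\,\Psi_{k,\ell}(z/W)\le6^{\ell-1}z_+\qquad(|z|\le W).\tag{3}$$
At a fixed degree, allowing the factor $6^{\ell-1}$ divides the error by $\ell$.

**Proposition 2.** Let $N$ be large, let $1\le\ell\le L/72$ be an integer, and let $0<\delta<1$. Put
$$m_0=\frac NL\left(\frac1\delta+\frac1{\delta^2\ell^2}\right).$$
From $Cm_0$ draws from each of two sub-probability vectors $S,S'$ on $[N]$, one can compute $\hat H$ such that, with probability at least $1-N^{-2}$,
$$H(S,S')-\delta\le\hat H\le6^{\ell-1}H(S,S')+\delta .$$

*Proof.* Let $m=\lceil C_2m_0\rceil$ for a large constant $C_2$. Set
$$K=\lfloor L/72\rfloor,\quad J=\lfloor K/\ell\rfloor,\quad m'=\min\{m,NL\},\quad d=\min\{J,\lceil\sqrt{NL/m'}\rceil\},\quad k=\lfloor J/d\rfloor .$$
With $\varphi_d$ from Lemma 2, let
$$\rho(w)=\varphi_d\big(\sqrt{w/(24L)}\big)^2/w .$$
Since $\varphi_d$ is odd, $\rho$ is a polynomial of degree less than $2d$. For $0<w\le24L$, Lemma 2 gives
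$$w\le1/\rho(w)\le w\left(1+\tfrac{12}d\sqrt{24L/w}\right)^2\le2w+CL/d^2.\tag{4}$$

For a polynomial $f(u,v)$, let $\hat f(U,V)$ be obtained by replacing powers with falling factorials.

> **Algorithm 1.**
> 1. Take two independent batches, each with $\mathrm{Poi}(m)$ draws from $S$ and, independently, $\mathrm{Poi}(m)$ draws from $S'$. Call the counts $(U^\circ_x,V^\circ_x)$ and $(U_x,V_x)$.
> 2. For each $x$, put $s_x=4\sqrt{L(U^\circ_x+V^\circ_x+L)}$. Writing $z=u-v$ and $w=u+v$, choose $f_x(u,v)$ by the first rule that applies:
>    - (a) if $U^\circ_x+V^\circ_x\le L$, take $f_x=z\,\Psi_{k,\ell}(z\rho(w))$;
>    - (b) if $|U^\circ_x-V^\circ_x|\le2s_x$, take $f_x=z\,\Psi_{J,\ell}(z/(4s_x))$;
>    - (c) take $f_x=z$ if $U^\circ_x>V^\circ_x$, and $f_x=0$ otherwise.
> 3. Return $\frac1m\sum_x\hat f_x(U_x,V_x)$.

**Part 1. Localization.** The counts are independent Poisson variables with means $u_x=mS(x)$ and $v_x=mS'(x)$. Except with probability $4e^{-m/3}$, none of the four sample sizes exceeds $2m$. So we may analyze the Poisson experiment and count an overrun as a failure.

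By Lemma 4(a), except with probability $4/N$, every first-batch count has its square root within $\sqrt{2L}$ of the square root of its mean. Condition on a first batch with this property and with $\sum_x(U_x^\circ+V_x^\circ)\le4m$. Then
$$|u_x-U_x^\circ|\le s_x,\qquad|v_x-V_x^\circ|\le s_x,\qquad u_x,v_x\le s_x^2/(4L).$$
Thus $(u_x,v_x)$ lies in the square $\Sigma_x$ of side $2s_x$ whose lower-left corner is $((U_x^\circ-s_x)_+,(V_x^\circ-s_x)_+)$.

Under rule (a), $w\le24L$ and $|z\rho(w)|\le1$ throughout $\Sigma_x$. Under rules (a) and (b), $|z|\le4s_x$ throughout $\Sigma_x$. Under rule (c), $f_x(u_x,v_x)=(u_x-v_x)_+$.

**Part 2. Bias.** By (3), $\sum_xf_x(u_x,v_x)\le6^{\ell-1}mH(S,S')$. We claim that this sum is at least $mH(S,S')-CE$, where
$$E=\frac1\ell\sqrt{\frac{Nm}L}+\frac NL .$$

For rule (a), apply (3) with $W=1/\rho(u_x+v_x)$. Points with $u_x+v_x=0$ have no error. The values $u_x+v_x$ under this rule sum to at most $24m'$, and $1/(k\ell^2)\le Cd/(L\ell)$. By (4), the total error is at most
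$$\frac{C(m'd+NL/d)}{L\ell}\le\frac{C(\sqrt{NLm}+NL/J)}{L\ell}\le CE .$$

For rule (b), the error at $x$ is at most $96s_x/(J\ell^2)$, and $s_x\le C\sqrt{L(U_x^\circ+V_x^\circ)}$. By Cauchy–Schwarz, the total is at most $C\sqrt{NLm}/(L\ell)\le CE$. This proves the claim.

**Part 3. Variance.** Under rules (a) and (b), $f_x$ has degree at most $5K$, and $|f_x|\le6^Ks_x$ on $\Sigma_x$. Lemma 4(b) gives
$$\mathrm{Var}\,\hat f_x\le4\cdot625^{5K}36^Ks_x^2\le4e^{36K}s_x^2\le4\sqrt N\,s_x^2 .$$
The same bound is immediate under rule (c). The total variance is therefore at most $64\sqrt N\,L(4m+NL)$.

Since $E^2\ge N(m+NL)/L^3$, the sum deviates from its mean by more than $E$ with probability at most $256L^4/\sqrt N$. For large $C_2$ we have $(C+1)E\le\delta m$. So one run fails with probability at most $N^{-1/3}$. The median of $13$ independent runs fails with probability at most $2^{13}N^{-7/3}\le N^{-2}$. ∎

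It remains to minimize over $\lambda$. A fixed grid would introduce a dependence on $\ln(1/\delta)$, which convexity lets us avoid.

**Proposition 3.** Under the hypotheses of Proposition 2, for any given $h$, one can compute from $Cm_0/\gamma$ samples of the source a number $\hat G$ such that, with probability at least $0.9$,
$$\mathrm{gap}(h)-\delta\le\hat G\le6^{\ell-1}\mathrm{gap}(h)+\delta .\tag{5}$$

*Proof.* By rejection sampling, $Cm_0/\gamma$ samples supply any prescribed constant multiple of $m_0$ independent draws from $\nu$, with probability $0.99$.

Let $\tilde\nu$ be the empirical law of $\lceil m_0\rceil$ draws, and define $\tilde\Phi$ by putting $\tilde\nu$ in place of $\nu$ in Lemma 1. Both $\Phi$ and $\tilde\Phi$ are convex. Since $\mathbb E\|\tilde\nu-\nu\|_1\le\sqrt{6N/m_0}$, with probability $0.99$ we have
$$\sup_{|\lambda|\le1}|\tilde\Phi-\Phi|\le\xi:=900\sqrt{6N/m_0}\le C\delta L^{3/2}.$$

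The interval $I=\{\lambda\in[-1,1]:\tilde\Phi(\lambda)\le\min_{[-1,1]}\tilde\Phi+2\xi\}$ then contains a minimizer of $\Phi$, and $\Phi\le\mathrm{gap}(h)+4\xi$ on $I$. Place $N+1$ equally spaced points on $I$, including its endpoints. Moving from the minimizer toward the farther endpoint, convexity gives a grid point with $\Phi\le\mathrm{gap}(h)+8\xi/N$.

Split $M_\lambda=M_\lambda^+-M_\lambda^-$ into entrywise positive and negative parts. Then
$$\Phi(\lambda)=9H(M^+_\lambda\nu/9,\;M^-_\lambda\nu/9).$$
The matrices $M^\pm_\lambda/9$ are substochastic, so one draw from $\nu$ yields one draw from either vector.

Apply Proposition 2 on $4N+1$ points, with accuracy $\delta/18$, at every grid point. Use one fresh set of draws for all of them. By a union bound, all the estimates are valid with probability $0.99$. Let $\hat G$ be nine times the smallest. Then (5) holds, because $6^\ell\le N^{1/40}$ implies $6^\ell\cdot8\xi/N\le\delta/2$ for large $N$. ∎

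*Proof of the upper bound in Theorem 1.* We may assume $N$ is large, since padding a bounded domain increases $R$ by at most a constant factor. Answer "large" exactly when $\hat G\ge\beta-\delta$, with the following parameters.

- If $\beta\le12\alpha$, take $\ell=1$ and $\delta=(\beta-\alpha)/3$. Then $\delta\ge\beta\Lambda/36$.
- Otherwise take $\delta=\beta/5$, and let $\ell\le L/72$ be the largest integer with $6^{\ell-1}\alpha\le\beta/2$. Then $\ell\ge c\Lambda$.

In both cases $6^{\ell-1}\alpha+\delta<\beta-\delta$ and $m_0\le CR$. This tests $\mathrm{gap}(h)$.

For $\mathrm{adv}$, take the smaller of the estimates for $\hat0$ and $\hat1$. With probability at least $0.8$, it satisfies (5) with $\mathrm{adv}$ in place of $\mathrm{gap}(h)$. ∎

## VII. Consequences for learning and privacy

### Probabilistic vs deterministic sources

If $Y$ is known to be a function of $(X,A)$, then $\mathrm{adv}=1-\tau$, and $O((\beta-\alpha)^{-2})$ samples suffice on any domain. Without this promise, letting $N\to\infty$ in Theorem 1 shows that no finite sample size suffices on an infinite domain, even for $\alpha=0$ and $\beta=c_0$.

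### Detection vs learning

**Corollary 1.** Let $N$ be large, $\gamma\le1/3$ and $\beta\le c_0$. Suppose that, whenever $\mathrm{adv}\ge\beta$, a learner returns with probability $0.9$ a predictor satisfying
$$\mathrm{acc}(h)-|D(h)|\ge\tau+3\beta/4 .$$
Then it uses at least $cN/(\gamma\beta^2L)$ samples. For $\beta\le L^{-2}$, this is $\Omega(L^2)$ times the cost of distinguishing $\mathrm{adv}=0$ from $\mathrm{adv}\ge\beta$.

*Proof.* With $C/(\gamma\beta^2)$ fresh samples, estimate $\mathrm{acc}(h)-|D(h)|-\tau$ to within $\beta/10$, with probability $0.9$. By Lemma 1, this quantity never exceeds $\mathrm{adv}$. Comparing the estimate with $5\beta/8$ gives a $(\beta/2,\beta)$-test, so Theorem 1 applies. The fresh samples are negligible for large $N$. ∎

### Testing differential privacy

Let $P,P'$ be the output laws on $[N]$ of a mechanism run on two neighboring databases. The pair is $(\varepsilon,\alpha)$-differentially private exactly when
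$$d_\varepsilon:=\max\{H(P,e^\varepsilon P'),H(P',e^\varepsilon P)\}\le\alpha .$$
Testing $d_\varepsilon$ from draws of both laws is the two-database problem of [13] without side information.

**Theorem 2.** Fix $\varepsilon>0$. For all $N\ge2$ and $0\le\alpha<\beta\le c_\varepsilon$, the sample complexity of an $(\alpha,\beta)$-test for $d_\varepsilon$ is $\Theta_\varepsilon(R)$. In particular, distinguishing pure $\varepsilon$-differential privacy from $d_\varepsilon\ge\beta$ takes
$$\Theta_\varepsilon\left(\frac N{\beta\ln N}+\frac N{\beta^2\ln^3N}\right)\text{ draws.}$$

*Proof.* We have $H(P,e^\varepsilon P')=e^\varepsilon H(e^{-\varepsilon}P,P')$. Apply Proposition 2 in both directions with accuracy $e^{-\varepsilon}\delta$, rescale, and take the larger estimate. Choosing $\ell$ and $\delta$ as in Theorem 1 gives the upper bound.

For the lower bound, use Proposition 1 with $\theta=1/(1+e^\varepsilon)$, and set $P'=e^{-\varepsilon}P+(1-e^{-\varepsilon})B$. Then $P\le e^\varepsilon P'$ and
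$$P'-e^\varepsilon P=(e^\varepsilon-e^{-\varepsilon})(\theta B-P).$$
Hence $d_\varepsilon=(e^\varepsilon-e^{-\varepsilon})H(\theta B,P)$. A draw from $P'$ costs at most one draw from $P$. Rescaling both thresholds changes $R$ by a factor depending only on $\varepsilon$. ∎

The hypothesis $\varepsilon>0$ is needed. For $\varepsilon=\alpha=0$ the problem is closeness testing, which takes $\Theta(N^{2/3})$ draws at constant $\beta$ [19].

## VIII. Conclusion and future work

We have determined how much data is needed to decide whether equal opportunity leaves room for non-trivial accuracy. The same formula governs worst-case audits of Pareto-optimality and of differential privacy.

The results are minimax statements for two groups and predictors that may use the protected feature. The constants are too large for Algorithm 1 to be practical as written. Natural next steps are a practical version of the test, bounds adapted to the individual source, and extensions to equalized odds and to many groups. For privacy, the sharp dependence on $\varepsilon$ remains open.

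## Supplementary Material

### A. Polynomials

Let $T_j$ denote the Chebyshev polynomial of degree $j$.

**Lemma 2.** For each integer $k\ge1$ there is an odd polynomial $\varphi_k$ of degree less than $2k$ such that, for $0<t\le1$,
$$0<\varphi_k(t)\le1,\qquad\frac{1-\varphi_k(t)}{\varphi_k(t)}\le\frac{12}{kt}.$$

*Proof.* Let $j\ge k/2$ be the largest odd integer not exceeding $k$. Put $F(t)=(T_j(t)/t)^2$ and $\varphi_k(t)=\int_0^tF\big/\int_0^1F$.

Since $|T_j(t)|=|\sin(j\arcsin t)|$, we have $F\le\min\{j^2,t^{-2}\}$ on $(0,1]$ and $F\ge j^2/3$ on $[0,1/j]$. Hence
$$\int_t^1F\le\min\{2j,1/t\},\qquad\int_0^tF\ge\frac{j^2}3\min\{t,1/j\}.$$
The ratio is at most $6/(jt)$. ∎

**Lemma 3.** For all integers $k,\ell\ge1$ there is a polynomial $\Psi_{k,\ell}$ of degree at most $2k\ell$ that maps $[-1,1]$ into $[0,6^{\ell-1}]$ and satisfies (3) for every $W>0$.

*Proof.* Define
$$Q(y)=\frac{T_\ell(1+2y)-1}{2\ell^2y},\qquad G(y)=\frac{1+y}2\,Q(y),\qquad\Psi_{k,\ell}=G\circ\varphi_k .$$
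The polynomial $G$ has degree $\ell$, and $G(0)=1/2$. Put $e(y)=2(1-|y|)/(\ell^2|y|)$.

Let $-1\le y<0$. The bounds $|T_\ell|\le1$ and $|T_\ell'|\le\ell^2$ on $[-1,1]$ give $0\le G(y)\le\min\{1/2,e(y)\}$.

Let $0<y\le1$. All Taylor coefficients of $T_\ell$ at $1$ are non-negative, and $Q(y)=1+(\ell^2-1)y/3+\cdots$. Therefore
$$0\le G(y)\le Q(1)=\frac{T_\ell(3)-1}{2\ell^2}\le6^{\ell-1}.$$
If $\ell^2y\ge3$, then $G(y)\ge(1+\ell^2y/3)/2\ge1$. Otherwise $1-G(y)\le(1-y)/2\le e(y)$. So $G(y)\ge1-e(y)$ in both cases.

Finally, for $0<|z|\le W$, the number $y=\varphi_k(z/W)$ has the sign of $z$, and Lemma 2 gives $|z|e(y)\le24W/(k\ell^2)$. This proves (3). ∎

### B. Poisson variables

The following facts are standard (see [18]). We prove them in the form used above.

**Lemma 4.** Let $U\sim\mathrm{Poi}(u)$ and $V\sim\mathrm{Poi}(v)$ be independent.

(a) For $t>0$, each of the events $\sqrt U-\sqrt u\ge t$ and $\sqrt U-\sqrt u\le-t$ has probability at most $e^{-t^2}$.

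(b) Let $f$ have degree at most $r$, with $|f|\le M$ on an axis-parallel square of side $2s$ containing $(u,v)$. Suppose $u,v\le s^2/(2r)$. Then $\mathbb E\hat f(U,V)=f(u,v)$ and $\mathbb E\hat f(U,V)^2\le4\cdot625^rM^2$.

(c) Let $W,W'\ge0$ be finitely supported, with the same first $K$ moments. Suppose their square roots lie in one interval of length $t$, where $t^2\le K/44$. Then the Poisson mixtures with means $W$ and $W'$ are at total variation distance at most $2^{-K}$.

*Proof.* (a) The Chernoff exponent at $x$ is $x\ln(x/u)-x+u$, which is at least $(\sqrt x-\sqrt u)^2$.

(b) Falling factorials are unbiased for powers. The estimators of the polynomials $(\cdot-u)^i$ have exponential generating function $e^{-u\zeta}(1+\zeta)^U$. The product of this function at $\zeta$ and $\zeta'$ has mean $e^{u\zeta\zeta'}$. So these estimators are orthogonal, with second moments $i!\,u^i$. If $a_{ij}$ are the Taylor coefficients of $f$ at $(u,v)$, it follows that
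$$\mathbb E\hat f^2=\sum_{i,j\le r}a_{ij}^2\,i!\,j!\,u^iv^j .$$

By Bernstein's inequality, a polynomial of degree $r$ bounded by $1$ on $[-1,1]$ is bounded by $(2+\sqrt5)^r\le5^r$ on the complex disc of radius $2$. Applying this in each variable, and then Cauchy's estimate, gives $|a_{ij}|\le25^rMs^{-i-j}$. Since $i!\le r^i$, the sum is at most $625^rM^2\sum_{i,j}2^{-i-j}$.

(c) Let $u_0$ be the largest value of $W$ or $W'$. We may assume $u_0>0$. Under $\mathrm{Poi}(u_0)$, the likelihood ratios of $\mathrm{Poi}(w)$ and $\mathrm{Poi}(w')$ have inner product $\exp((u_0-w)(u_0-w')/u_0)$. Also $u_0-W$ and $u_0-W'$ lie in $[0,2t\sqrt{u_0}]$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}^2\le\sum_{j>K}\frac{\big(\mathbb E(u_0-W)^j-\mathbb E(u_0-W')^j\big)^2}{j!\,u_0^j}\le\sum_{j>K}\left(\frac{4et^2}j\right)^j\le4^{-K}.\qquad∎$$

### C. Priors with matching moments

**Lemma 5.** For each $K\ge1$ there is a signed measure $\omega_K$ on $\{-1,0\}\cup\{j^2+1:0\le j\le K\}$ that annihilates all polynomials of degree at most $K$ and satisfies
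$$\omega_K(-1)\ge\frac1{54},\qquad\sum_y(1+|y|)\,|\omega_K(y)|\le8 .$$

*Proof.* Set $\omega_K(y)=\pm K!^2/\prod_{y'\ne y}(y-y')$, where $y'$ ranges over the nodes. Choose the common sign so that $\omega_K(-1)>0$. This is a divided difference on $K+3$ nodes, so it annihilates the required polynomials.

Directly, $|\omega_K(0)|\le1$ and
$$\omega_K(-1)=\frac12\prod_{j=1}^K\left(1+\frac2{j^2}\right)^{-1}\in\left[\frac12e^{-\pi^2/3},\frac12\right].$$
The product $\prod_{0\le i\le K,\,i\ne j}|j^2-i^2|$ equals $K!^2$ for $j=0$, and $(K-j)!(K+j)!/2\ge K!^2/2$ for $j\ge1$. Hence
$$|\omega_K(j^2+1)|\le\frac2{(j^2+1)(j^2+2)}.$$
The weighted sum is at most $2+\sum_{j\ge0}2/(j^2+1)<8$. ∎

**Lemma 6.** Let $K\ge1$ and $0<\eta\le1$. In each of the two cases below there are finitely supported $Z,Z'\ge0$, with the same first $K$ moments, such that

- $\mathbb E|Z-1|\le C\eta$, and $|Z-1|,|Z'-1|\le C\eta K^2$;
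- $\mathbb P(Z'\le1-\eta/2)\ge1/864$;
- $|\sqrt Z-1|,|\sqrt{Z'}-1|\le\Delta$.

*Case (i):* $Z\ge1$, and $\Delta=2\min\{K\sqrt\eta,K^2\eta\}$.

*Case (ii):* for a given integer $2\le\ell\le K$ with $\eta\ell^2\le1$, we have $\mathbb E(1-Z)_+\le C\eta e^{-c\ell}$, and $\Delta=4\eta K\ell$.

*Proof.* In each case we construct a signed measure $\sigma$ of total variation at most $16$ and a function $\zeta\ge0$ such that $\sigma$ annihilates $1,\zeta,\dots,\zeta^K$. The positive and negative parts $\sigma^\pm$ then have equal mass, at most $8$. Let $Z'$ and $Z$ have as laws the images under $\zeta$ of $\sigma^+/8$ and $\sigma^-/8$ respectively, with the remaining mass placed at $1$. Their first $K$ moments agree.

**Case (i).** Take $\sigma=\omega_K$ and $\zeta(y)=1+\eta y$. The only node with $\zeta<1$ is $-1$, and it belongs to $\sigma^+$. All claims follow from Lemma 5 and the inequality $|\sqrt\zeta-1|\le\min\{|\zeta-1|,\sqrt{|\zeta-1|}\}$.

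**Case (ii).** We unfold $\omega_{2K}$ into two branches and then suppress one of them.

For each node $y$, put mass $\omega_{2K}(y)$ at both points $x=\pm\sqrt{\ell^2+y}$. The resulting measure $\sigma_0$ is supported on $\ell/2\le|x|\le3K$. It annihilates all polynomials in $x$ of degree at most $4K$: the odd ones by symmetry, and the even ones by Lemma 5.

Let $k=\lfloor K/\ell\rfloor$, and let $j\in\{\ell-1,\ell\}$ be odd. Using the usual majority amplification, define
$$\chi(x)=\mathbb P\left(\mathrm{Bin}\Big(j,\tfrac{1+\varphi_k(x/(3K))}2\Big)>\frac j2\right).$$
This is a polynomial of degree at most $2K$, with values in $[0,1]$ on the support of $\sigma_0$. There $k|x|/(3K)\ge1/12$, so Lemma 2 gives $|\varphi_k(x/(3K))|\ge1/145$. Hence $\chi\ge1/2$ on the right branch and, by Hoeffding's inequality, $\chi\le e^{-c\ell}$ on the left branch.

Take
$$\sigma=\chi\sigma_0,\qquad\zeta(x)=\big(1+\eta\ell(x-\ell)\big)^2 .$$
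For $i\le K$, the polynomial $\chi\zeta^i$ has degree at most $4K$, so $\sigma$ annihilates $\zeta^i$. Also $|\sqrt\zeta-1|\le\eta\ell|x-\ell|\le4\eta K\ell$. Since $\eta\ell^2\le1$,
$$|\zeta-1|\le\eta\big(2\ell|x-\ell|+(x-\ell)^2\big).\tag{6}$$

On the right branch, $x-\ell=y/(x+\ell)$, so (6) is at most $3\eta|y|$. Moreover $\zeta\ge1$ there unless $y=-1$. At $y=-1$ we have $\ell(x-\ell)\in[-1,-1/2]$, so $\zeta\le1-\eta/2$. This point has $\sigma$-mass at least $1/108$. It therefore contributes probability at least $1/864$ to $Z'$ and nothing to $Z$.

On the left branch, (6) is at most $\eta(9\ell^2+4|y|)$. By Lemma 5,
$$\int_{x<0}|\zeta-1|\,d|\sigma|\le72\,\eta\ell^2e^{-c\ell}\le C\eta e^{-c\ell/2}.$$
This bounds $\mathbb E(1-Z)_+$. Together with the right branch, it gives $\mathbb E|Z-1|\le C\eta$. Finally, $|y|\le4K^2+1$ and $\ell\le K$ give $|\zeta-1|\le C\eta K^2$ on both branches. ∎
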